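# BREAK-EVEN LINEAGES: HOW MANY SPECIALISTS REPAY THEIR CONSTRUCTION ON RANDOM ADDITIVE LANDSCAPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A family of specialists can outperform a generalist, but every edge of its mutation tree has to be built. We ask how many specialists are needed before the gain covers that cost. We work in the many-site limit of a known additive landscape with i.i.d. bounded integer effects of positive mean. Each construction step costs one unit and installs one irreversible substitution. The question reduces to maximizing the Derrida–Retaux recursion over all binary tree shapes. Near a nondegenerate critical effect law, we show that the break-even number of specialists is $2^{N+O(\log N)}$ for an explicit $N$. When effects equal $-1$ with probability $q$ and $+1$ otherwise, diversification can pay exactly when $q>1/5$, and $N=4\pi\sqrt{q/(5q-1)}$ as $q\downarrow1/5$. The main tool is a non-asymptotic inequality that controls every tree shape by one orbit of the map $\rho\mapsto\rho^2+y$.

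## 1 INTRODUCTION

EGRET (Anonymous, 2027) treats a rooted mutation tree as the object to be designed. Each condition uses its best leaf, a shared edge is charged once, and the tree is compared with the best single sequence. That work develops a search procedure for such trees. A prior question remains: when is there a tree whose advantage exceeds its construction cost, and how large must it be?

Consider a protein with many sites. In each of many conditions, a substitution independently adds one unit of utility with probability $0.79$ and removes one otherwise. Perfect specialists are then about 36% better than the generalist. Nevertheless, in the many-site limit, no tree with fewer than $65{,}536$ leaves recovers more than one unit per construction step, although larger trees do. If the harmful fraction falls from $0.21$ to $0.20$, no tree does.

The difficulty is that the designer may choose any topology. Each site follows a recursion from statistical physics whose near-critical theory has been developed on regular and Galton–Watson trees. A designed tree can join subtrees of very different sizes at every level, so it has no common generations along which to iterate an estimate.

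We transform the law of the recursion into a second distribution, its *shadow*. The largest ratio of consecutive shadow probabilities obeys a simple bound when two arbitrary subtrees are joined. This limits what every topology can achieve, and an explicit construction nearly attains the limit.

**Contributions.** All results concern the model of Section 3. ① **A break-even problem.** We reduce optimal diversification to a recursion on a freely chosen tree and locate its threshold. ② **A sharp law over all topologies.** Near a nondegenerate critical law, we determine the least profitable repertoire size and the optimal surplus up to factors polynomial in $N$. ③ **Exact branching thresholds.** For $\pm1$ effects, we find the critical point of the recursion over trees of each Horton–Strahler order.

## 2 RELATED WORK

**Construction and parsimony.** The tree value and its generalist benchmark come from Anonymous (2027). Counting irreversible substitutions on a tree is the parsimony criterion of Camin & Sokal (1965). Fischer et al. (2014) study which shapes reversible parsimony favors on random data. Here the leaf sequences are chosen together with the tree.

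**The Derrida–Retaux recursion.** On the complete tree, Collet et al. (1984) found the critical manifold, and Derrida & Retaux (2014) predicted a free energy of the form $\exp(-(\mathrm{const}+o(1))\Delta^{-1/2})$ at distance $\Delta$ from it. Chen et al. (2021) proved the exponent $1/2$. Alsmeyer et al. (2025) obtained sharp asymptotics for solvable families on geometric Galton–Watson trees. Lyu (2027) refines that analysis and reports a recent proof of the conjecture for regular trees, which we do not use. Each of these results fixes the tree or its distribution. Ours optimizes over all binary trees and has a logarithmic error term. We claim no novelty for the leading-order behavior of the complete tree.

**Borrowed tools.** Theorem 1 is a short extension of the conservation law of Collet et al. At criticality, our shadow is a weighted tail sum, related to those in Aïdékon et al. (2026). Its geometric limits are close to the linear fractional laws of Alsmeyer et al. Our potential is the Green function of a quadratic polynomial (Douady & Hubbard, 1984). The appearance of $\pi$ in escape times near $y=1/4$ is Boll's observation, proved by Klebanoff (2001).

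## 3 PROBLEM FORMULATION

**Additive setting.** Sequences are arbitrary subsets $x$ of $n$ sites, the scaffold is $\emptyset$, and the niche $C$ has $M$ conditions. Utilities are

$$f(x,c)=\sum_{i\in x}\theta_{ic},$$

where the $\theta_{ic}$ are i.i.d., bounded, integer-valued, of positive mean, and known to the designer. Each edge of a mutation tree $T$ adds one site. Its value is $V(C,T)=M^{-1}\sum_c\max_{x\in\partial T}f(x,c)$, where $\partial T$ is its leaf set. The best generalist has value $G=\max_xM^{-1}\sum_cf(x,c)$.

**Break-even diversification.** For $M,K\ge2$, define the surplus per site by

$$\sigma(M,K):=\lim_{n\to\infty}\frac1n\max_{2\le|\partial T|\le K}\Big\{M\,[V(C,T)-G]-|E(T)|\Big\}.\tag{1}$$

The tree may depend on the entire landscape. In EGRET's notation, with a budget $R\ge n$ that admits $T$, the braces equal $M(U_R-G_R)\Phi_R-|E(T)|$. We study

$$K^\star:=\min\{K:\sigma(M,K)>0\text{ for some }M\},\qquad \Gamma:=\lim_{M\to\infty}\frac{\sigma(M,M)}{M}.\tag{2}$$

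Appendix A.1 shows that both limits exist, the first almost surely.

**Effect laws.** The relevant statistics are

$$\xi:=(1-\theta)_+,\qquad \Delta:=\mathbb E[(\xi-1)2^\xi].$$

In the *sign landscape*, $\theta=-1$ with probability $q<1/2$ and $\theta=1$ otherwise. There $\xi\in\{0,2\}$ and $\Delta=5q-1$.

## 4 METHODOLOGY

### 4.1 From Lineages to a Recursion

A *hierarchy* $H$ is a rooted binary tree whose $|H|$ leaves are the blocks of a partition of $C$. It is *fine* if every block is one condition. Fix a site, let $S_v$ be the sum of its effects over the conditions below $v$, and set

$$X_v=(1-S_v)_+\ \text{ at a block},\qquad X_v=(X_{v'}+X_{v''}-1)_+\ \text{ if $v$ has children }v',v''.\tag{3}$$

Write $X_H$ and $S$ for the values at the root. Appendix A.1 derives

$$\sigma(M,K)=\max_{|H|\le K}\mathbb EX_H-1-\mathbb E(-S)_+,\qquad \Gamma=\sup_{H\text{ fine}}\frac{\mathbb EX_H-1}{|H|}.\tag{4}$$

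The supremum ranges over all sizes. Restricting it to complete trees gives the Derrida–Retaux free energy.

### 4.2 Shadow Distributions

**A change of variables.** Fix $y\ge1/4$. A finitely supported sequence $w_j\ge0$, $j\ge0$, is the *shadow* of a law $p_k=\Pr(X=k)$ if

$$yp_0=w_1,\qquad yp_k=w_{k+1}-w_k+yw_{k-1}\quad(k\ge1).\tag{5}$$

The equations for $k\ge1$ determine $w$ uniquely. We choose $y$ so that $\xi$ has a shadow. In the sign landscape with $q\ge1/5$, this means $y=q/(1-q)$ and $w=(1-q,q,0,\dots)$.

Every fine hierarchy then has a shadow for the same $y$. Joining two subtrees with laws $p',p''$ and shadows $w',w''$ gives

$$w_j=w'_0w''_j+\sum_{k=0}^jp''_kw'_{j+1-k}.\tag{6}$$

Every shadow satisfies

$$\sum_jw_j=1,\qquad 1-\mathbb EX=\frac{1-w_0}{y}-\sum_jjw_j.\tag{7}$$

**A scalar certificate.** A shadow has *ratio at most* $\rho$ if $w_{j+1}\le\rho w_j$ for all $j$. For $\rho<1$ this gives $\sum_jjw_j\le(1-w_0)/(1-\rho)$. Hence

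$$\text{ratio at most }1-y\quad\Longrightarrow\quad\mathbb EX\le1.\tag{8}$$

Proposition A.1 shows that joining ratios $\rho',\rho''$ yields ratio at most $\max\{\rho',\rho'',\rho'\rho''+y\}$. The two resulting maps are

$$g(\rho):=\rho^2+y,\qquad \psi(\rho):=\frac{y}{1-\rho}.$$

### 4.3 Near-Optimal Construction

*Doubling* joins two copies of a hierarchy on disjoint sets of conditions. A *comb* joins any positive number of copies, one at a time. Since $\psi(\rho)\rho+y=\psi(\rho)\ge\rho$ for $\rho<1$, these operations turn a ratio bound $\rho$ into $g(\rho)$ and $\psi(\rho)$, respectively.

A *tower* of height $0$ is one condition. A tower of height $m$ is a comb of copies of one tower of height $m-1$. Our construction starts from a fixed tower whose shadow is nearly geometric, and then doubles it repeatedly. Its shadow follows the orbit of $g$ with only a logarithmic delay.

## 5 RESULTS

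**Theorem 1 (Break-even threshold).** *If $\Delta\le0$, then $K^\star=\infty$ and $\Gamma=0$. If $\Delta>0$, then $K^\star<\infty$ and $\Gamma>0$.*

**Theorem 2 (Optimal repertoire size and surplus).** *Fix $\ell$ and a law $\nu$ on $\{0,\dots,\ell\}$ with $\Delta=0$, other than the point mass at $1$. Let the law of $\xi$ be supported on the same set and tend to $\nu$ with $\Delta>0$. Then*

$$\log_2K^\star=N+O(\log N),\qquad \log_2\frac1\Gamma=N+O(\log N),\qquad N:=\pi\sqrt{\frac{2\,\mathbb E[(\xi^3-\xi)2^\xi]}{3\Delta}}.$$

*The implied constants depend only on $\ell$ and $\nu$.*

The next result is non-asymptotic in $q$. The *Horton–Strahler order* of a leaf is $0$. Any other vertex takes the largest order among its children, plus one if that order occurs at least twice. A tree has the order of its root.

**Theorem 3 (Sign landscapes).** *Let $1/5<q<1/2$ and $y=q/(1-q)$.*

*(a) If $t\ge1$ and the $t$-th iterate satisfies $g^t(y)\le1-y$, then $K^\star\ge2^t$.*

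*(b) For $m\ge1$, a fine hierarchy of order at most $m$ with $\mathbb EX_H>1$ exists if and only if*

$$q>q_m:=\frac{1}{1+4\cos^2\frac{\pi}{m+3}}.$$

*If Eq. 1 is restricted to mutation trees of order at most $m$, it is positive for some $M,K$ when $q>q_m$, and for no $M,K$ when $q\le q_{m+1}$.*

At $q=0.21$ we have $g^{16}(y)\approx0.685$ and $1-y\approx0.734$, which gives the example in Section 1. The thresholds $q_1=1/3$, $q_2\approx0.276$, $q_3=1/4,\dots$ decrease to $1/5$.

## A THEORETICAL FOUNDATION

### A.1 Analytical Derivations

**Reduction to hierarchies.** For one site, let $\Pi_v$ be the maximum of $\sum_u(S_u-1)$ over antichains in the subtree at $v$, including the empty one. Then $\Pi_v=(S_v-1)_+$ at a block, and $\Pi_v=\max\{S_v-1,\Pi_{v'}+\Pi_{v''}\}$ elsewhere. By induction,

$$\Pi_v=S_v-1+X_v.$$

In particular, splitting a block cannot decrease $X_H$.

Given $T$, assign each condition to a best leaf and delete the edges that serve no condition. Suppress vertices with one child. Resolve each multifurcation by joining its children one at a time, highest order first. This gives a hierarchy with at most $K$ blocks and no larger order. Edges installing the same site serve disjoint sets of conditions. Therefore $MV(C,T)-|E(T)|$ is at most the sum of $\Pi_{\rm root}$ over sites.

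Conversely, take a hierarchy with at least two blocks and install each site on a maximizing antichain. Reserve a private site for each non-root vertex, and install it first on the path leading to that vertex. This makes all sequences distinct and every block a leaf. It changes the objective by an amount bounded independently of $n$, and it preserves the order.

For fixed $M$ there are finitely many hierarchies. The strong law of large numbers applies to each, and it also gives $MG/n\to\mathbb ES_+$. This proves the first part of Eq. 4, with or without a bound on the order.

By Eq. 3, the maximum of $\mathbb EX_H-1$ over fine hierarchies of size $M$ is superadditive in $M$. Also $\mathbb E(-S)_+\to0$ as $M\to\infty$, by Hoeffding's inequality. Fekete's lemma gives the second part.

**Shadow algebra.** Put $Z(u)=\mathbb Eu^{1-X}$ and $D(u)=u^2-u+y$. Comparing coefficients shows that Eq. 5 is equivalent to

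$$Z=w_0+DQ,\qquad Q(u):=y^{-1}\sum_{j\ge1}w_ju^{-j}.$$

The value and derivative at $u=1$ give Eq. 7. For two joined subtrees with transforms $Z_1,Z_2$,

$$Z=Z_1Z_2+p'_0p''_0\,(u-u^2).\tag{9}$$

Since $u-u^2=y-D$, this equals

$$w'_0w''_0+yp'_0p''_0+D\,\big(w'_0Q_2+Z_2Q_1-p'_0p''_0\big).$$

The constant term of $Z_2Q_1$ is $p'_0p''_0$, so reading off coefficients proves Eq. 6. By uniqueness, Eq. 6 also holds with the two subtrees exchanged.

Define $r_j(\rho):=\rho w_j-w_{j+1}$, and likewise $r'$ and $r''$. Equation 6 gives

$$r_j(\rho)=w'_0r''_j(\rho)+\sum_{k=0}^jp''_kr'_{j+1-k}(\rho)-w'_1p''_{j+1}.\tag{10}$$

Substituting $w'_1=\rho w'_0-r'_0(\rho)$, and expanding $\rho p''_{j+1}$ by Eq. 5, gives a second form:

$$r_j(\rho)=\sum_{k=0}^{j+1}p''_kr'_{j+1-k}(\rho)+\frac{\rho w'_0}{y}\,r''_{j+1}\!\left(1-\frac y\rho\right).\tag{11}$$

**The near-critical parameter.** Work in the setting of Theorem 2, with $p$ the law of $\xi$. Define $\chi_i(y)=0$ for $i\le0$, $\chi_1=1$, and $y\chi_{i+1}=\chi_i-\chi_{i-1}$ for $i\ge1$. Then $w_j=\sum_kp_k\chi_{k-j}$ satisfies Eq. 5 for $k\ge1$. The remaining equation is

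$$F(y):=\sum_kp_k\chi_{k-1}(y)-yp_0=0.$$

For $i\ge0$, induction gives $\chi_i(\frac14)=i2^{i-1}$ and $\chi_i'(\frac14)=-\frac23(i-1)(i+4)\chi_i(\frac14)$. Hence

$$F(\tfrac14)=\frac\Delta4,\qquad F'(\tfrac14)=\Delta-\frac16\mathbb E[(\xi^3-\xi)2^\xi].$$

Under $\nu$, both $\Pr(\xi=0)$ and $\Pr(\xi\ge2)$ are positive, so $F'(\frac14)<0$. The implicit function theorem gives a root $y$ that is continuous in $p$. For $\Delta>0$,

$$y=\frac14+\kappa^2,\qquad \kappa^2=\frac{3\Delta\,(1+O(\Delta))}{2\,\mathbb E[(\xi^3-\xi)2^\xi]},\qquad \frac\pi\kappa=N+o(1).$$

Let $\alpha_m=m/(2m+2)$. At $y=1/4$ we have $\chi_{i-1}/\chi_i=\alpha_{i-1}$ and $\psi(\alpha_m)=\alpha_{m+1}$. Near $\nu$, the sequence $w$ is therefore nonnegative with ratio at most $\alpha_\ell$. Section 4.3 then shows, for each fixed $m$ and laws close enough to $\nu$, that

$$\text{every tower of height $m$ has ratio at most }\alpha_{m+\ell+1}.\tag{12}$$

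**Passage time.** Fix $\rho_0\in(1/4,1/2)$ and put

$$\rho_t=g^t(\rho_0),\qquad z_t=\rho_t-\tfrac12,\qquad s_t=\sqrt{z_t^2+\kappa^2},\qquad L=\log(1/\kappa).$$

Then $z_{t+1}=z_t+s_t^2$. On $[z_t,z_{t+1}]$, the function $\sqrt{z^2+\kappa^2}$ lies between $s_t(1-s_t)$ and $s_t(1+s_t)$. For small $\kappa$ and $z_{t-1}\le1/4$, summing over steps gives

$$\sum_{i<t}s_i\le2\int_{z_0}^{z_t}\frac{dz}{\sqrt{z^2+\kappa^2}}=O(L),\qquad t=\int_{z_0}^{z_t}\frac{dz}{z^2+\kappa^2}+O(L).\tag{13}$$

Thus, for fixed $\varepsilon>0$, the orbit $z_t$ crosses any level in $[\varepsilon/L,1/4]$ at time $\pi/\kappa+O(L)=N+O(\log N)$.

### A.2 Guarantees for Every Topology

**Proposition A.1 (Joining inequality).** *If two shadows have ratios at most $\rho',\rho''>0$, their join has ratio at most $\rho:=\max\{\rho',\rho'',\rho'\rho''+y\}$.*

*Proof.* Put $d'=\rho-\rho'$ and $d''=\rho-\rho''$. All residuals on the right of Eq. 10 are nonnegative. Keep only $k=0$ in the sum, and use

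$$w'_1=yp'_0,\qquad w'_0\ge\frac{yp'_0}{\rho'},\qquad yp''_{j+1}\le yw''_j-(1-\rho'')w''_{j+1}.$$

This gives

$$r_j(\rho)\ge d'p''_0w'_{j+1}+p'_0\left[\frac{yd'}{\rho'}w''_j+\Big(1-\rho''-\frac y{\rho'}\Big)w''_{j+1}\right].$$

Now $w''_j\ge w''_{j+1}/\rho''$ and $1-\rho''-y/\rho'\ge-d'/\rho'$. Therefore

$$r_j(\rho)\ge d'\left[p''_0w'_{j+1}-\frac{\rho''-y}{\rho'\rho''}\,p'_0w''_{j+1}\right].$$

If $d'=0$ we are done, and the case $d''=0$ is symmetric. Otherwise $\rho'\rho''+y$ exceeds both $\rho'$ and $\rho''$, so the fraction is at most one. Applying the bound in both orders yields

$$r_j(\rho)\ge d'\big(p''_0w'_{j+1}-p'_0w''_{j+1}\big),\qquad r_j(\rho)\ge d''\big(p'_0w''_{j+1}-p''_0w'_{j+1}\big).$$

One of the two right-hand sides is nonnegative. □

**Proposition A.2 (Size barrier).** *Let $1/4<y<1$. Suppose that every comb of single conditions has ratio at most $\rho_*>0$, and that $g^t(\rho_*)\le1-y$ for some $t\ge1$. Then $K^\star\ge2^t$ and $\Gamma\le2^{1-t}$.*

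*Proof.* For $\rho>0$, let $\Psi(\rho)=\lim_k2^{-k}\log g^k(\rho)$. The sequence is nondecreasing because $g(\rho)\ge\rho^2$. It is bounded because $g(\rho)+2\le(\rho+2)^2$. All orbits escape when $y>1/4$, so $\Psi>0$. Moreover, $\Psi$ is nondecreasing and $\Psi\circ g=2\Psi$.

The polynomial $g^k$ has nonnegative coefficients, so Cauchy–Schwarz gives $g^k(\sqrt{\rho'\rho''})^2\le g^k(\rho')g^k(\rho'')$. Consequently

$$\Psi(\rho'\rho''+y)=2\Psi\big(\sqrt{\rho'\rho''}\big)\le\Psi(\rho')+\Psi(\rho'').$$

Let $H$ have fewer than $2^t$ blocks. Replace each block by a comb, which cannot decrease $X_H$. Proposition A.1 gives a ratio bound $\rho_H$ at the root with

$$\Psi(\rho_H)\le|H|\,\Psi(\rho_*)<2^t\Psi(\rho_*)\le\Psi(1-y).$$

Thus $\mathbb EX_H\le1$ by Eq. 8, and $K^\star\ge2^t$ by Eq. 4.

Now let $H$ be fine with $|H|\ge2^t$. Repeatedly descending to the larger child finds a subtree $H_1$ with $2^{t-1}\le|H_1|<2^t$. Deleting $H_1$ is equivalent to setting its value to $1$. The root value is nondecreasing and $1$-Lipschitz in that value, so $X_H\le X_{H\setminus H_1}+X_{H_1}$. Induction on size gives $\mathbb EX_H\le1+2^{1-t}|H|$. □

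### A.3 Guarantees for the Construction

**Proposition A.3 (Towers supply a lower ratio).** *Let $\beta_i=\psi^i(0)$. Suppose that $\Pr(\xi=0)>0$, that $\beta_1,\dots,\beta_m\in(0,1)$, and that all towers of height $m$ have a common ratio bound below $1$. Then some pointwise limit of their shadows satisfies $w_{j+1}\ge\beta_mw_j$ for every $j$.*

*Proof.* Towers of smaller height are also towers of height $m$. By the common ratio bound, their limiting shadows and laws are probability distributions satisfying Eq. 5.

We use induction on $m$, the case $m=0$ being trivial. Let $w$ be the limit for height $m-1$, with law $p$. Then $p_0=w_1/y>0$, by assumption if $m=1$ and because $w_1\ge\beta_{m-1}w_0>0$ otherwise.

Put $w^{(1)}=w$, and obtain $w^{(i+1)}$ from Eq. 6 with $w'=w^{(i)}$ and $w''=w$. Each $w^{(i)}$ is a limit of shadows of height-$m$ towers. Apply Eq. 11 at $\rho=\beta_m$. Since $1-y/\beta_m=\beta_{m-1}$, its last term is nonpositive, and

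$$r_j^{(i+1)}\le\sum_{k=0}^{j+1}p_kr^{(i)}_{j+1-k},\qquad r_j^{(1)}\le w_j.$$

Consider a random walk started from the law $w$ that steps by $k-1$ with probability $p_k$. The display bounds $r_j^{(i)}$ by the probability that this walk is at $j$ after $i-1$ steps. That probability tends to zero because the steps are not almost surely zero. Any subsequential limit of $w^{(i)}$ therefore works. □

For a shadow $w$ and a number $\rho$, write

$$s^2=D(\rho),\qquad e_j=\rho^{-j}r_j(\rho),\qquad W_j=\rho^{-j}w_j,\qquad P_k=\rho^{1-k}p_k.$$

By these definitions and Eq. 5,

$$e_j=\rho(W_j-W_{j+1}),\qquad yP_{j+1}=s^2W_j+(1-\rho)e_j-\rho e_{j+1}.\tag{14}$$

We say that $w$ has *lag $\lambda$ at $\rho$* if $0\le e_j\le s^2(\lambda+sj)$ for all $j$.

**Proposition A.4 (Doubling adds little lag).** *There are absolute constants $s_*,B_0>0$ with the following property. Let $w$ have lag $\lambda$ at $\rho$, with $0<s\le s_*$ and $1\le\lambda\le1/s$. If $\rho<1/2$, assume also that $\lambda^2s\le1$. Then its double $w^+$ has lag $\lambda^+=\lambda+B_0(s+\lambda^2s^2)$ at $g(\rho)$.*

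*Proof.* Proposition A.1 gives $e_j^+\ge0$. Put $a=\lambda s^2$, $b=s^3$ and $h=s^2/\rho$, so that $e_j\le a+bj$ and $g(\rho)=\rho(1+h)$. Since $|\rho-\frac12|\le s$, we may assume $s^2\le h\le3s^2$. All implied constants below are absolute.

*Recursion.* From $\rho w_0=yp_0+e_0$ we get

$$\gamma:=w_0-(1-\rho)p_0=\frac{s^2p_0+e_0}{\rho}\in[0,6a].$$

Write $r_j=r_j(\rho)$. Equations 10 and 14 give

$$r_j^+(g(\rho))=\gamma r_j+2p_0r_{j+1}+\sum_{k=1}^jp_kr_{j+1-k}+s^2(w_j^+-p_0w_j).$$

Let $A_j=\sum_{k=1}^jP_k$. Since $w_{j+1}\le\rho w_j$ and $W_i\le1$, Eq. 6 gives $w_j^+-p_0w_j\le\rho^j(\gamma+A_j)$. Dividing by $\rho^j$ yields

$$(1+h)^je_j^+\le\gamma(a+bj)+2\rho(a+b+bj)+aA_j+b\sum_{i=1}^jA_i+s^2(\gamma+A_j).\tag{15}$$

*Bounding $A_j$.* Summing Eq. 14 gives

$$yA_j\le s^2w_0j+a+(1-2\rho)_+\sum_{i<j}e_i.$$

Here $w_0/y\le(1+4a)/\rho$ and $\sum_{i<j}e_i\le\min\{1,aj+bj^2\}\le(a+\sqrt b)j$. When $\rho<1/2$, the hypotheses give $a\le\sqrt b$. Therefore

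$$A_j\le4a+(1+\eta)hj,\qquad \eta:=4a+16\sqrt s\,\mathbf 1\{\rho<\tfrac12\}.$$

The hypotheses also give $\lambda\eta\le20$ and $ab\le s^4$, and $\eta\le1/2$ if $s_*$ is small. The right side of Eq. 15 is thus at most

$$2\rho a+O(s^3+a^2)+\big(b+ah+O(s^4)\big)j+\tfrac34bhj^2.$$

*Comparison.* We have $D(g(\rho))=s^2(2\rho+s^2)$. The new coefficients $a^+=\lambda^+D(g(\rho))$ and $b^+=D(g(\rho))^{3/2}$ therefore satisfy $a^+\ge2\rho a+\frac12s^2(\lambda^+-\lambda)$ and $b^+\ge(1-3s)b$. Using $(1+h)^j\ge1+hj$,

$$(1+h)^j(a^++b^+j)\ge2\rho a+\tfrac12B_0(s^3+a^2)+\big(b+ah-O(s^4)\big)j+\tfrac78bhj^2.$$

This exceeds the previous display by at least

$$\tfrac18s^5j^2-O(s^4)j+\big(\tfrac12B_0-O(1)\big)(s^3+a^2).$$

Completing the square shows that the first two terms sum to at least $-O(s^3)$. A large $B_0$ makes the whole expression nonnegative. □

**Proposition A.5 (Amplification).** *Let $J\ge8$ be a power of two. If $\sum_{2J<k\le4J}2^kp_k\ge400/J$, then $\mathbb EX\ge3$ after $O(J)$ doublings.*

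*Proof.* Let $X_t$ be the value after $t$ doublings, and put $\mu_t(k)=2^k\Pr(X_t=k)$ for $k\ge1$. Then

$$\mu_{t+1}(k)=\Pr(X_t=0)\,\mu_t(k+1)+\tfrac12(\mu_t*\mu_t)(k+1).$$

The recursion for $X_t$ is monotone, so we may move probability to zero at any time. Note also that $\Pr(X_t>0)\le2^t\Pr(X_0>0)$.

Suppose $J\ge16$. Keep $\mu_0$-mass exactly $400/J$ on $(2J,4J]$ and none elsewhere. Then $\prod_{t<J}\Pr(X_t=0)\ge1/2$. For each $t<J$, the linear term therefore leaves mass at least $200/J$ on $(2J-t,4J-t]$.

Convolve this mass with itself and transport the result to time $J$ by the linear term. It lands in $(2J,8J]$ with mass at least $\frac14(200/J)^2$. Summing over $t$ gives $\mu_J((2J,8J])\ge10^4/J$.

Some interval $(iJ,(i+1)J]$ with $2\le i\le7$ thus carries mass at least $1600/J$. Keep exactly that much, and double $(i-1)J$ more times. The product of the zero probabilities is again at least $1/2$, so mass $800/J$ reaches $(J,2J]$. This is the hypothesis for $J/2$, reached within $7J$ steps.

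Repeating the argument, we reach $J=8$, where some $k\in(16,32]$ has $\mu(k)\ge3$. Restart time there. Superadditivity of $x\mapsto(x-1)_+$ gives $\mathbb EX_t\ge2^t\,\mathbb E(X_0-t)_+$, which is at least $3/2$ at $t=k-2$. Since $\mathbb EX_{t+1}\ge2\mathbb EX_t-1$, two more doublings suffice. □

### A.4 Proofs of the Theorems

*Proof of Theorem 1.* For one condition, $Z'(1/2)=-\Delta$. Differentiating Eq. 9 at $u=1/2$ gives $Z'=Z_1'Z_2+Z_1Z_2'$ there. If $\Delta\le0$, every fine hierarchy therefore has $Z'(1/2)\ge0$. Convexity of $Z$ gives $1-\mathbb EX_H=Z'(1)\ge0$. Since splitting blocks cannot decrease $X_H$, Eq. 4 proves the first claim.

Collet et al. (1984) proved that, for bounded integer-valued $\xi\ge0$ with $\Delta>0$, the complete tree of depth $t$ has $\lim_t2^{-t}\mathbb EX>0$ (see Chen et al., 2021, Theorem A). Equation 4 then gives the second claim. □

*Proof of Theorem 2.* By Eq. 12, Proposition A.2 applies with $\rho_*=\alpha_{\ell+2}$. Equation 13 then bounds both $\log_2K^\star$ and $\log_2(1/\Gamma)$ below by $N-O(\log N)$. It remains to construct a matching hierarchy.

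*The initial tower.* Fix a large $m\ge\ell$, and set

$$\rho_0=\alpha_{m+\ell+1},\qquad \delta=\tfrac12-\rho_0,\qquad \lambda_0=5(\ell+1).$$

Under $\nu$ we have $\beta_m=\alpha_m$. The limit in Proposition A.3 therefore satisfies, at $\rho_0$,

$$e_j\le\rho_0-\alpha_m\le4(\ell+1)\delta^2.$$

So some finite tower $H_0$ of height $m$ has $e_j<\lambda_0\delta^2$ for all $j\le\delta^{-3}$. By continuity, these finitely many inequalities persist for laws near $\nu$. Equation 12 gives $0\le e_j\le1$ for every $j$, which covers $j>\delta^{-3}$ because $s_0\ge\delta$. Thus $H_0$ has lag $\lambda_0$ at $\rho_0$.

*Before the midpoint.* Double repeatedly, setting $\lambda_{t+1}=\lambda_t+B_0(s_t+\lambda_t^2s_t^2)$. We check the hypotheses of Proposition A.4 by induction. While $z_t<0$, every earlier increment is at most $2B_0s_i$, so Eq. 13 gives

$$\lambda_t\le\lambda_0+4B_0\log(2s_0/s_t).$$

Consequently

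$$\lambda_t^2s_t\le s_0\sup_{v\ge1}\frac{(\lambda_0+4B_0\log2v)^2}{v}.$$

We choose $m$ so large that this is at most $1$, and $s_0\le s_*$, for all small $\kappa$.

*After the midpoint.* By Eq. 13, there is a constant $B_1$ with $\lambda_0+2B_0\sum_{i:z_i\le1/4}s_i\le B_1L$. Fix a small $\varepsilon>0$, and let $\tau$ be the first time with $z_\tau\ge\varepsilon/L$.

For small $\kappa$, every $i\le\tau$ with $z_i\ge0$ has $s_i\le2\varepsilon/L$. The sum of $s_i^2$ over such $i<\tau$ is at most $z_\tau\le2\varepsilon/L$. If $\varepsilon$ is small enough, induction over these times gives

$$\lambda_t\le B_1L+B_0(2B_1L)^2\,\frac{2\varepsilon}{L}\le2B_1L,\qquad \lambda_ts_t\le4B_1\varepsilon\le1.$$

Proposition A.4 therefore applies up to time $\tau=N+O(\log N)$.

*Reaching break-even.* Work at time $\tau$, with $s=s_\tau$ and $\rho=\rho_\tau\ge1/2$. Choose a power of two $J$ with $20\le Js<40$, so that $J=O(L)$. For $j\le4J$ and small $\varepsilon,\kappa$,

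$$e_j\le s(4B_1\varepsilon+160s)\le10^{-4}s.$$

The ratio bound gives $w_0\ge1-\rho$. By Eq. 14, $W_j\ge0.4$ throughout this range, and

$$y\sum_{2J<k\le4J}P_k\ge0.8Js^2-(4Js+1)10^{-4}s\ge\tfrac12Js^2.$$

Since $y\le1/2$ and $2^kp_k\ge P_k$, we obtain $\sum_{2J<k\le4J}2^kp_k\ge Js^2\ge400/J$. Proposition A.5 now produces a fine hierarchy with

$$\mathbb EX_H\ge3,\qquad |H|=|H_0|\,2^{\tau+O(L)}=2^{N+O(\log N)}.$$

By Eq. 4, $\Gamma\ge2/|H|$.

Finally, under $\nu$ the function $Z$ is strictly convex with $Z'(1/2)=0$, so $\mathbb E_\nu\xi<1$. As $\theta\ge1-\xi$, Hoeffding's inequality gives $\mathbb E(-S)_+\le1$ for $M=|H|$ and laws close to $\nu$. Hence $\sigma(|H|,|H|)\ge1$ and $K^\star\le|H|$. □

*Proof of Theorem 3.* Define $\varphi\in(0,\pi/3)$ by $2\sqrt y\cos\varphi=1$, and suppose $(m+2)\varphi<\pi$. For $i\le m+1$, induction gives

$$\beta_i=\sqrt y\,\frac{\sin i\varphi}{\sin(i+1)\varphi},\qquad 1-\beta_i=\sqrt y\,\frac{\sin(i+2)\varphi}{\sin(i+1)\varphi}.$$

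Thus $y=\beta_1\le\dots\le\beta_m<1$, and

$$\beta_m\le1-y\iff\beta_{m+1}\le1\iff(m+3)\varphi\le\pi\iff q\le q_m.$$

We claim that, for $1\le i\le m$, every fine hierarchy of order at most $i$ has ratio at most $\beta_i$. One condition has ratio $\beta_1$. Any larger such hierarchy joins a subtree of order at most $i$ to one of order at most $i-1$. By induction on size, every term of Eq. 11 is nonnegative at $\rho=\beta_i$. For $i=1$ the last term vanishes, because a single condition has $w_{j+2}=0$. This proves the claim.

The case $m=1$ is always available. It shows that every comb of conditions has ratio at most $y$, so Proposition A.2 proves (a).

If $q\le q_m$, the claim and Eq. 8 give $\mathbb EX_H\le1$ for every fine hierarchy of order at most $m$.

Suppose $q_m<q<q_{m-1}$, where $q_0=1/2$. Towers of height $m$ have order at most $m$. By the claim and Proposition A.3, some sequence of their shadows converges to the geometric law of ratio $\beta_m>1-y$. Equation 7 and dominated convergence show that $\mathbb EX_H$ converges to a number greater than $1$. The sizes tend to infinity, because the limit has infinite support. Since $\mathbb EX_H$ is nondecreasing in $q$, the same towers work for every larger $q<1/2$. In all these cases $\mathbb E(-S)_+\to0$, so the surplus is eventually positive.

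Finally, replacing blocks by combs raises the order of a hierarchy by at most one. If $q\le q_{m+1}$, every hierarchy of order at most $m$ therefore has $\mathbb EX_H\le1$. The order-restricted form of Eq. 4 completes (b). □

## B FURTHER DISCUSSION

**Limitations.** The shadow recursion requires effects to be integer multiples of the step price. Gaussian effects, epistasis, reversions, and limited assays are not covered. The number of sites tends to infinity before the number of conditions, so the numerical example is not a prediction for a particular protein.

**Open points.** Theorem 2 bounds the logarithmic correction but does not identify it. Theorem 3 is exact for fine hierarchies. When a leaf may serve several conditions, it determines the necessary branching order only to within one.
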